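# The Message Complexity of Kalman Filtering with Linear Messages, up to a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of an $n$-dimensional linear time-invariant (LTI) Gaussian system from an average of $r$ real scalars per sample. Each scalar is a linear function of the past and present measurements of a sensor network. We give an explicit lower bound, in terms of finite-horizon Hankel singular values, on the mean-square loss relative to the steady-state Kalman filter. For $r\le n$, a design computed by singular value decompositions attains this bound with at most $4r\log_2(2n/r)$ scalars per sample. The system may be unstable, and the logarithm cannot be removed for this bound. The bound extends to event-triggered and quantized schemes: finite-valued messages of entropy rate $b$ are worth at most $16b/\varepsilon^2$ scalars, up to a factor $1+\varepsilon$ in the loss. When the error covariance must stay within a factor $1+\varepsilon\le2$ of a nonsingular Kalman covariance, a semidefinite program gives a design with factor $1+2\varepsilon$ and at most 24 times the least average rate of any time-triggered linear scheme. Finally, the best fixed observer gain of rank four is NP-hard to approximate within any constant factor, even when any constant rank is allowed.

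## I. Introduction

A Kalman filter is linear in the measurements. A sensor network can therefore implement it by filtering locally and adding the results. The size of the messages is then set by the number of scalar sums formed per sample.

Yan, Mo and Ishii [1], extending [2], developed an event-based distributed estimator along these lines. Its message size is the rank of the observer gain. They then asked for the most accurate observer whose gain has rank at most $r$. Following [3], they relaxed this problem to a semidefinite program (SDP) and rounded the solution. This leaves open how far the result is from optimal, and how much could be gained by encoders with memory, time-varying coefficients or event triggers.

Related results do not answer these questions. Dimension reduction has been optimized for static problems and for one filtering step at a time [4], [5]. Dynamic principal components are optimal for stationary signals, but use noncausal filters [6]. The sequential rate-distortion problem is an SDP [7], but it counts information rather than real scalars. Aspeel *et al.* [8], [9] identify the number of transmitted scalars with the rank of a block triangular matrix, and reduce this rank heuristically. We know of no earlier efficient design with an approximation guarantee for general LTI systems.

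The contributions of this paper are as follows.

1) We define a computable function $\mathcal J(r)$ and prove that the least loss $J^*(r)$ of time-triggered linear schemes with average rate $r\le n$ satisfies
$$
J^*\big(4r\log_2(2n/r)\big)\le \mathcal J(r)\le J^*(r). \tag{1}
$$
The left inequality comes from an explicit estimator. For integer $r$, it meets its message bound at every sample (Theorems 1 and 2).

2) We extend the lower bound to arbitrary triggering rules, finite-valued side messages and nonlinear decoders. The real-valued messages remain linear. One trigger decision per sample is worth $O(\varepsilon^{-2})$ scalars, up to a factor $1+\varepsilon$ in the loss (Theorem 2).

3) For covariance requirements within a factor two of a nonsingular Kalman covariance, an SDP replaces the logarithm by a constant, at the price of doubling the tolerance (Theorem 3).

4) The fixed-gain problem of [1] has no polynomial-time approximation with constant factors in both rank and error, unless P = NP (Theorem 4).

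Several tools are borrowed. Our partition of the impulse response is that of hierarchical matrices [10]. Its singular values are of the kind used in time-limited model reduction [11]. Partitions into rectangles also give bicriteria guarantees, with additive error, for masked low-rank approximation [12]. The threshold rule of Theorem 3 resembles online principal component analysis [13]. Trading entropy for covariance, as in Lemma 3, is familiar from stochastic localization [14]. Theorem 4 adapts a link between coloring and index coding [15]. Hardness was known for the different problem of selecting sensors [16].

Section II formulates the problem. Section III decomposes the Kalman filter, Section IV presents the estimator, and Section V proves the lower bound. Section VI treats the two further design problems. Examples and conclusions follow in Sections VII and VIII.

*Notations:* Inequalities between symmetric matrices are in the semidefinite order. We write $\|\cdot\|_F$ for the Frobenius norm, $M^+$ for the pseudoinverse, and $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for the singular values. Vertical stacking is denoted by $\operatorname{col}$. Time intervals consist of integers, and entropies are in nats.

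## II. Problem Formulation

### A. System setup

Consider the system and the stacked measurements of $m$ sensors,
$$
x(k+1)=Ax(k)+w(k),\qquad y(k)=Cx(k)+v(k),\qquad k\ge0,
$$
where $x(k)\in\mathbb R^n$ and $y(k)\in\mathbb R^m$. The noises $w(k)\sim\mathcal N(0,Q)$ and $v(k)\sim\mathcal N(0,R)$ are white, mutually independent, and independent of $x(0)$.

The following assumption holds throughout.

**Assumption 1.** The pair $(A,C)$ is observable, $R>0$, and the Kalman filter starts in steady state. That is, $x(0)\sim\mathcal N(0,P^-)$, where $P^-=APA^T+Q$ and $P$ is the steady-state filtering error covariance.

### B. The Kalman filter in innovation form

Let $B=P^-C^T(CP^-C^T+R)^{-1/2}$ and $\Omega=BB^T=P^--P$. The Kalman estimate satisfies
$$
\hat x(k)=A\hat x(k-1)+B\nu(k),\qquad \hat x(-1)=0. \tag{2}
$$
The normalized innovations $\nu(k)$ are independent $\mathcal N(0,I_m)$ vectors. For each $k$, the sequences $\nu(0),\dots,\nu(k)$ and $y(0),\dots,y(k)$ are invertible linear functions of each other.

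Stacking (2) over time gives $\hat x=G\nu$. The block of $G$ in row $k$ and column $t$ is $A^{k-t}B$ if $t\le k$, and zero otherwise.

### C. Schemes with limited messages

In a **linear scheme**, the estimator receives $r_k$ scalars at time $k$. Each is a linear function of $y(0),\dots,y(k)$. The numbers $r_k$ and all coefficients are fixed in advance. The *message size* is $\sup_k r_k$.

In a **general scheme**, the estimator first receives a symbol $s(k)$ from a finite alphabet. This symbol is any function, possibly randomized, of $y(0),\dots,y(k)$. The estimator then receives $r_k$ linear functions of these measurements. Their number and coefficients may depend measurably on everything received before them, including $s(k)$. The symbol can hold trigger decisions, sensor identities or quantized data.

In both cases, the estimate $\breve x(k)$ is any function of what has been received up to time $k$. The *rate* and the *symbol rate* are
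$$
\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\,r_k
\qquad\text{and}\qquad
\limsup_{T\to\infty}\frac{\mathsf H_T}{T},
$$
where $\mathsf H_T$ is the joint entropy of $s(0),\dots,s(T-1)$.

Since $x(k)-\hat x(k)$ is independent of the measurements up to time $k$,
$$
\mathbb E\|x(k)-\breve x(k)\|^2=\operatorname{tr}P+\mathbb E\|\hat x(k)-\breve x(k)\|^2 .
$$
We therefore define the *loss* as
$$
J=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\|\hat x(k)-\breve x(k)\|^2 .
$$
Let $J^*(r)$ be the infimum of the loss over linear schemes of rate at most $r$.

**Remark 1.** An observer with gain $\bar KW$, where $W\in\mathbb R^{r\times m}$, is the linear scheme that sends $Wy(k)$. This is the class optimized in [1]. In every linear scheme, each scalar is a sum of $m$ terms, and each sensor can compute its term from its own measurements. The sums can be formed and distributed on a spanning tree with two transmissions per sensor. As in the gain design of [1], we count these sums and do not model the delay in forming them.

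## III. A Multiscale Decomposition of the Kalman Filter

A truncated singular value decomposition of $G$ is in general not causal. We therefore cut $G$ into rectangles in which no input comes later than any output. We call them *tiles*.

- The *near tile* $t$ has column $t$ and rows $t,t+1$. Its *span* is $[t,t+2)$.
- For $\ell\in\{1,2,4,\dots\}$ and $j\ge0$, tile $(\ell,j)$ has columns $[j\ell,(j+1)\ell)$. Its rows are $[(j+2)\ell,(j+4)\ell)$ for even $j$, and $[(j+2)\ell,(j+3)\ell)$ for odd $j$. Its span is $[j\ell,(j+4)\ell)$.

We group the near tiles into two *classes* by the parity of $t$. For each $\ell$, we group the tiles $(\ell,j)$ into four classes by $j$ modulo 4.

**Lemma 1.** *The tiles partition $\{(k,t):0\le t\le k\}$. The rows and columns of a tile lie in its span. Tiles in the same class have disjoint spans.*

*Proof.* Fix a column $t$. Its near tile covers the rows $t,t+1$, and its tile with $\ell=1$ starts at row $t+2$. Let $j=\lfloor t/\ell\rfloor$. The tile of scale $2\ell$ containing column $t$ starts at row $2\ell(\lfloor j/2\rfloor+2)$. This equals $(j+4)\ell$ for even $j$ and $(j+3)\ell$ for odd $j$, which is the first row after tile $(\ell,j)$. The other statements follow from the definitions. ∎

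By time invariance, only two matrices occur at each scale. Put
$$
\mathcal O_\ell=\operatorname{col}(I,A,\dots,A^{\ell-1}),\qquad
\mathcal C_\ell=[\,A^{\ell-1}B\ \cdots\ AB\ \ B\,].
$$
The restrictions of $G$ to near, even and odd tiles are, respectively,
$$
H_0=\mathcal O_2B,\qquad
H_\ell^{\rm e}=\mathcal O_{2\ell}A^{\ell+1}\mathcal C_\ell,\qquad
H_\ell^{\rm o}=\mathcal O_{\ell}A^{\ell+1}\mathcal C_\ell .
$$

For an integer $q\ge0$, let $\tau(H;q)=\sum_{i>q}\sigma_i(H)^2$. By the Eckart–Young theorem, this is the least squared Frobenius distance from $H$ to a matrix of rank at most $q$. Extend it to real $q\ge0$ by linear interpolation. The resulting function of $q$ is convex and nonincreasing.

For $r>0$, define
$$
\boxed{\ \mathcal J(r)=\tau(H_0;2r)+\sum_{\ell=1,2,4,\dots}
\frac{\tau(H^{\rm e}_\ell;4\ell r)+\tau(H^{\rm o}_\ell;4\ell r)}{2\ell}.\ } \tag{3}
$$
Let $\ell_*$ be the least $\ell\in\{1,2,4,\dots\}$ with $4\ell r\ge n$. All the matrices in (3) have rank at most $n$, so the terms with $\ell\ge\ell_*$ vanish.

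## IV. An Estimator with Low Message Complexity

The estimator compresses each tile separately. Between the last column and the first row of tile $(\ell,j)$ there are $\ell$ samples, over which its transmissions are spread.

The *budget* of a near tile is $q=2r$, and that of a tile of scale $\ell$ is $q=4\ell r$. Among the tiles of one type (near, or even or odd at one scale), the $i$th receives the integer rank $\lfloor iq\rfloor-\lfloor(i-1)q\rfloor$.

**Algorithm 1** (parameter $0<r\le n/2$).

1. For each near tile and each tile of scale $\ell<\ell_*$, truncate the singular value decomposition of its matrix to the assigned rank. Write the result as $UDV^T$.
2. Send $V^T\nu_I$, where $\nu_I$ stacks the innovations in the columns $I$ of the tile. For near tile $t$, send it at time $t$. For tile $(\ell,j)$, spread its entries evenly over $[(j+1)\ell,(j+2)\ell)$.
3. For each $I=[j\ell_*,(j+1)\ell_*)$, send the $n$ entries of $\mathcal C_{\ell_*}\nu_I$, spread evenly over the next $\ell_*$ samples. The estimator updates
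$$
\zeta_j=A^{\ell_*}\zeta_{j-1}+\mathcal C_{\ell_*}\nu_I,\qquad \zeta_j=0\ \text{ for } j<0.
$$
4. At time $k$, let $j=\lfloor k/\ell_*\rfloor-2$. The estimate $\breve x(k)$ is $A^{k+1-(j+1)\ell_*}\zeta_j$ plus the row-$k$ blocks of $UDV^T\nu_I$ from all tiles of Step 1 that contain row $k$.

For $n/2<r\le n$, the algorithm simply sends $B\nu(k)$.

**Theorem 1.** *Let $0<r\le n$. Algorithm 1 is a linear scheme with loss $\mathcal J(r)$ and rate at most $4r\log_2(2n/r)$. If $r$ is an integer, the same number bounds its message size.*

*Proof.* If $r>n/2$, then $\mathcal J(r)=0$, and the $n<2r$ scalars sent determine $\hat x(k)$. Suppose that $r\le n/2$.

Each message is sent no earlier than its last column and no later than its first row. Hence the scheme is causal.

The near tiles use rate $2r$. Each scale $\ell\le\ell_*$ uses rate at most $4r$. For integer $r$, these bounds hold at every sample. Since $\ell_*\le n/(2r)$, there are at most $\log_2(n/r)$ scales. The total is at most $2r+4r\log_2(n/r)$.

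We have $\zeta_j=\hat x((j+1)\ell_*-1)$. Thus the first term in Step 4 reproduces all tiles of scale at least $\ell_*$ exactly. The innovations are white, so the squared Frobenius errors of the other tiles add. The average error of a tile with matrix $H$ and budget $q$ is $\tau(H;q)$. Near tiles occur once per sample. Even and odd tiles of scale $\ell$ each occur once per $2\ell$ samples. Summing gives (3). ∎

**Remark 2.** The design needs $O(\log(2n/r))$ singular value decompositions, of matrices whose sizes are polynomial in $n$, $m$ and $1/r$. The encoder and the estimator have finite-dimensional states, and they are periodic for rational $r$.

## V. Fundamental Limit on the Estimation Performance

We now show that no linear scheme of rate $r$ has a smaller loss than Algorithm 1. We then reduce general schemes to linear ones.

### A. Linear schemes

One scalar can be useful in many tiles. The key observation is that causality prevents such sharing within a class.

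**Lemma 2.** *Suppose that a linear scheme sends $q$ scalars during $[0,T)$. For a class $c$, let $H_c$ be its matrix, and let $N_c$ be the number of its tiles with span in $[0,T)$. Then*
$$
\sum_{k<T}\mathbb E\|\hat x(k)-\breve x(k)\|^2\ \ge\sum_{c:\,N_c>0}N_c\,\tau(H_c;q/N_c). \tag{4}
$$

*Proof.* We may take $\breve x(k)$ to be the conditional mean. On $[0,T)$ we then have $\breve x=\breve G\nu$, where $\breve G$ is block lower triangular and has rank at most $q$. The left side of (4) equals $\|G-\breve G\|_F^2$.

Fix a class, and let $I_1,\dots,I_{N_c}$ be its spans in increasing order. The submatrix of $\breve G$ on their union is block lower triangular, with diagonal blocks $\breve G[I_a,I_a]$. The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks. Hence
$$
\sum_a\operatorname{rank}\breve G[I_a,I_a]\le q .
$$
Let $q_a$ be the rank of $\breve G$ on the $a$th tile. This tile is a submatrix of $\breve G[I_a,I_a]$, so $\sum_a q_a\le q$.

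By the Eckart–Young theorem and convexity, the class contributes at least
$$
\sum_a\tau(H_c;q_a)\ge N_c\,\tau(H_c;q/N_c)
$$
to $\|G-\breve G\|_F^2$. All tiles are disjoint, so the contributions of the classes add. ∎

### B. Event-triggered and quantized schemes

Under a general scheme, the conditional law of the innovations is not Gaussian, and the argument above does not apply. The next lemma removes this difficulty. Its proof is given in Appendix A.

**Lemma 3.** *Fix a general scheme, a horizon $T$ and $0<\varepsilon\le1$. There is a random choice of a linear scheme, independent of the data, with the following properties.*

1. *The expected number of scalars sent during $[0,T)$ is at most $\sum_{k<T}\mathbb E\,r_k+16\mathsf H_T/\varepsilon^2$.*
2. *At every $k<T$, its expected squared error in estimating $\hat x(k)$ is at most $1+\varepsilon$ times that of the general scheme.*

**Theorem 2.** *Suppose that a general scheme has rate at most $r>0$ and symbol rate at most $b$. For every $0<\varepsilon\le1$, its loss satisfies*
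$$
J\ge\frac{\mathcal J(r+16b/\varepsilon^2)}{1+\varepsilon}. \tag{5}
$$
*In particular, $J^*(r)\ge\mathcal J(r)$.*

*Proof.* Apply (4) to each realization of the linear scheme in Lemma 3. The right side of (4) is convex in $q$. By Jensen's inequality, we may replace $q$ by its expectation, which is at most $T(r+16b/\varepsilon^2+o(1))$.

Divide by $T$, keep the finitely many scales that contribute to the right side of (5), and let $T\to\infty$. For the two near classes, $N_c/T\to1/2$. For the four classes of scale $\ell$, $N_c/T\to1/(4\ell)$. Two of these have matrix $H_\ell^{\rm e}$ and two have matrix $H_\ell^{\rm o}$. This gives (5).

For a linear scheme, take $b=0$ and let $\varepsilon\to0$. ∎

Theorems 1 and 2 together prove (1).

**Remark 3.** Suppose that a scheme has rate $r>0$ and makes one binary trigger decision per sample. Then $b\le\ln2$. Put $r'=\min\{n,\lceil r+12/\varepsilon^2\rceil\}$. Algorithm 1 with parameter $r'$ has at most $1+\varepsilon$ times the loss of that scheme. It uses no trigger and never sends more than $4r'\log_2(2n/r')$ scalars at one sample. If the sensors trigger separately, $b$ is the joint entropy rate of all their decisions.

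## VI. Two Further Design Problems

### A. A constant factor near the Kalman covariance

Suppose that $P>0$ and $0<\varepsilon\le1$. We call a scheme *$\varepsilon$-accurate* if
$$
\operatorname{cov}(x(k)-\breve x(k))\le(1+\varepsilon)P\qquad\text{for all }k .
$$
Let $\rho(\varepsilon)$ be the value of the SDP
$$
\begin{aligned}
\text{minimize}\quad&\operatorname{tr}\big[(\Omega+\varepsilon P)^{-1}\Delta\big]\\
\text{subject to}\quad&\Delta=A\Sigma A^T+\Omega-\Sigma\ge0,\qquad 0\le\Sigma\le\varepsilon P .
\end{aligned} \tag{6}
$$
The feasible set is compact and contains $\Sigma=0$.

**Theorem 3.** *Let $P>0$ and $0<\varepsilon\le1$. Every $\varepsilon$-accurate linear scheme has rate at least $\rho(\varepsilon)/2$. A solution of (6) yields a $2\varepsilon$-accurate linear scheme of rate at most $12\rho(\varepsilon)$.*

*Proof.* *Lower bound.* We may use conditional means. Let $\Sigma_k=\operatorname{cov}(\hat x(k)-\breve x(k))\le\varepsilon P$, with $\Sigma_{-1}=0$. Gaussian conditioning shows that
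$$
\Delta_k=A\Sigma_{k-1}A^T+\Omega-\Sigma_k
$$
is positive semidefinite and has rank at most $r_k$. Since $APA^T\le P+\Omega$, we also have $\Delta_k\le2(\Omega+\varepsilon P)$. Thus $\operatorname{tr}[(\Omega+\varepsilon P)^{-1}\Delta_k]\le2r_k$. Any limit point of the time averages of $(\Sigma_k,\Delta_k)$ is feasible for (6), which proves the bound.

*Construction.* Let $(\Sigma,\Delta)$ solve (6), and put $\kappa=\varepsilon/2$. Choose coordinates in which $P+\Sigma=I$. Then $AA^T+Q=I+\Delta$, and so
$$
AA^T\le I+\Delta. \tag{7}
$$
Starting from $E_{-1}=0$, let $E_k^-=AE_{k-1}A^T+\Delta$. Obtain $E_k$ from $E_k^-$ by setting to zero all eigenvalues larger than $\kappa$, and let $r_k$ be their number. Put $F_k=E_k^--E_k$ and $S_k=\Sigma+E_k^-$. Use the estimator
$$
\breve x(k)=A\breve x(k-1)+F_kS_k^+\big(\hat x(k)-A\breve x(k-1)\big),\qquad\breve x(-1)=0 .
$$
It needs $r_k$ scalars at time $k$, since $F_k$ has rank $r_k$.

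*Accuracy.* We show by induction that its error covariance satisfies $\Sigma_k\le\Sigma+E_k$. If this holds at $k-1$, the prediction error has covariance at most $S_k$. Since $0\le F_k\le S_k$, we have $F_kS_k^+F_k\le F_k$. Therefore
$$
\Sigma_k\le S_k-2F_k+F_kS_k^+F_k\le S_k-F_k=\Sigma+E_k .
$$
It follows that $P+\Sigma_k\le(1+\kappa)(P+\Sigma)\le(1+2\varepsilon)P$.

*Rate.* For $M\ge0$, let $\phi(M)=\sum_i\min\{\lambda_i(M),\kappa\}$. If $\Pi$ is an orthogonal projection of corank $d$, eigenvalue interlacing gives
$$
\phi(M)\le\kappa d+\operatorname{tr}(\Pi M). \tag{8}
$$
Let $\Pi$ project onto the eigenvectors of $\Delta$ with eigenvalues at most $\kappa$. Then $\phi(\Delta)=\kappa d+\operatorname{tr}(\Pi\Delta)$.

The matrices $A^T\Pi A$ and $\Pi AA^T\Pi$ have the same nonzero eigenvalues. By (7), the total excess of these eigenvalues over one is at most $\operatorname{tr}(\Pi\Delta)$. As $0\le E_{k-1}\le\kappa I$, we get
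$$
\operatorname{tr}(\Pi AE_{k-1}A^T)\le\operatorname{tr}E_{k-1}+\kappa\operatorname{tr}(\Pi\Delta).
$$
Applying (8) to $E_k^-$ now gives
$$
\operatorname{tr}E_k+\kappa r_k=\phi(E_k^-)\le\operatorname{tr}E_{k-1}+(1+\kappa)\phi(\Delta).
$$
Summing over $k$ shows that the rate is at most $\tfrac32\phi(\Delta)/\kappa$.

To bound this quantity, pass to coordinates in which $P=I$ and $\Omega$ is diagonal. The eigenvalues of $\Delta$ can only increase, because $P\le P+\Sigma$. Let $d_1$ count the indices with $\Omega_{ii}>3\varepsilon$, and let $t_1$ be the sum of $\Delta_{ii}$ over the other indices. Since $\Delta\ge\Omega-\varepsilon I$,
$$
\rho(\varepsilon)=\sum_i\frac{\Delta_{ii}}{\Omega_{ii}+\varepsilon}\ge\frac{d_1}2+\frac{t_1}{4\varepsilon}.
$$
By (8), $\phi(\Delta)/\kappa\le d_1+2t_1/\varepsilon\le8\rho(\varepsilon)$. The rate is thus at most $12\rho(\varepsilon)$. ∎

### B. Hardness of fixed low-rank gains

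Both designs above use memory and time-varying coefficients. We now return to the observers of [1],
$$
\breve x(k+1)=(A-KCA)\breve x(k)+Ky(k+1).
$$
Let $V(r)$ be the infimum of the trace of the steady-state error covariance, over gains with $\operatorname{rank}K\le r$ and $A-KCA$ stable.

**Theorem 4.** *Fix $c\ge1$ and an integer $\bar r\ge4$. Given rational $(A,C,Q,R)$ and $\gamma>0$, it is NP-hard to distinguish $V(4)\le\gamma$ from $V(\bar r)>c\gamma$. This holds even when $A$ is diagonal and stable, $Q>0$ is diagonal, $R=I$, and $(A,C)$ is observable.*

The proof is given in Appendix B. The error of a given gain can be computed from a Lyapunov equation. Hence, unless P = NP, no polynomial-time method that outputs a fixed gain can guarantee constant factors in both rank and error.

## VII. Examples

### A. Example 1: fixed gains

Let $A=C=Q=R=I_n$. A gain of rank $r<n$ leaves a random walk unobserved, so $V(r)=\infty$. The SDP of [1] nevertheless has a finite value, because it admits $(r/n)I$ in place of a projection of rank $r$.

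Here $\Omega=I$. Sending the coordinates of $\hat x(k)$ in turn, one per sample, has the finite loss $n(n-1)/2$. Thus one time-varying scalar can outperform every fixed gain of rank $n-1$.

### B. Example 2: the logarithm in (1)

Fix an integer $L\ge1$, and let $n=2^L-1$ and $\theta>0$. Let $A$ be diagonal, with $2^j$ entries equal to $\exp(\theta2^{-j})$ for each $j=0,\dots,L-1$. Then $\ln\det A=L\theta$.

Put $\delta=e^{-2\theta}$, $C=I$ and $R=\delta I$. Let $p\in(1,1+\delta)$ solve $p^2=p+\delta$, and let $Q=pI-(p-1)A^2>0$. Then $P^-=pI$ and $B=I$.

Each mode contributes one singular value to each tile. At scale $\ell$, fewer than $4\ell$ modes have $2^j<4\ell$. Every other mode contributes a squared singular value of at most $2\ell^2e^{2\theta}$. Those of $H_0$ are at most $2e^{2\theta}$. Hence $\mathcal J(1)=O(e^{2\theta})$ as $\theta\to\infty$.

Now take a linear scheme of rate at most $L/4$ and finite loss $J$. Let $\Sigma_k$ be the conditional covariance of $\hat x(k)$, and put $\Sigma_k^-=A\Sigma_{k-1}A^T+I$. Since $\delta AA^T\le I$,
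$$
\ln\det(\Sigma_k^-+\delta I)\ge2L\theta+\ln\det(\Sigma_{k-1}+\delta I).
$$
The difference $\Sigma_k^--\Sigma_k$ has rank at most $\min\{r_k,n\}$. Using $\ln(1+u)\le7\theta+e^{-7\theta}u$ for $u\ge0$, we get
$$
\ln\frac{\det(\Sigma_k^-+\delta I)}{\det(\Sigma_k+\delta I)}
\le7\theta r_k+ne^{-5\theta}\big(1+e^{2\theta}\operatorname{tr}\Sigma_{k-1}\big).
$$
Average these inequalities over time. The boundary term vanishes because $\operatorname{tr}\Sigma_T=O(T)$. We obtain
$$
L\theta/4\le ne^{-5\theta}(1+e^{2\theta}J).
$$
Thus $J^*(L/4)/\mathcal J(1)\to\infty$ as $\theta\to\infty$ (for $L\ge3$, so that $\mathcal J(1)>0$). The left inequality in (1) therefore needs a factor of order $\log n$, even if a constant factor in the loss is allowed.

## VIII. Conclusion

We have determined the trade-off between the number of linear messages and the mean-square error of Kalman filtering, up to a logarithmic factor in the number of messages. The lower bound also limits event-triggered and quantized schemes. Near the Kalman covariance, an SDP gives constant factors, whereas the fixed-gain problem is NP-hard to approximate.

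Example 2 shows that the logarithm is necessary for the bound $\mathcal J$. It remains open whether a different efficient design achieves a constant factor for the mean-square loss of every LTI system.

## Appendix A: Proof of Lemma 3

Run the general scheme on a simulated copy of $\nu\in\mathbb R^{mT}$. The simulation will select the coefficients of a linear scheme, which is then applied to the real data. A *delivery* is either one symbol or the group of scalars that follows it.

**1) Total decrease of the covariance.** After any delivery, the conditional law of the simulated $\nu$ has a density on an affine subspace. Its direction space $\mathcal L$ is the orthogonal complement of the coefficient vectors used so far. Let $\Gamma$ be the covariance of this law, which is positive definite on $\mathcal L$. Let $h$ be its differential entropy, and put
$$
D=\tfrac12\ln\det(2\pi e\Gamma)-h\ge0 .
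$$
Determinants are taken on the relevant subspace. Initially $\Gamma=I$ and $D=0$.

Consider one delivery. Primes denote values after it, and expectations are conditional on the earlier deliveries. The space $\mathcal L'$ is known in advance.

Let $\Gamma^\circ$ be the inverse of the compression of $\Gamma^{-1}$ to $\mathcal L'$. For a symbol, $\Gamma^\circ=\Gamma$. For scalars, $\Gamma^\circ$ is the residual covariance of the linear regression of $\nu$ on them. In both cases,
$$
\mathbb E\,\Gamma'\le\Gamma^\circ . \tag{9}
$$
Define $g=\ln\det\Gamma^\circ-\mathbb E\ln\det\Gamma'\ge0$.

A symbol of conditional entropy $\beta$ gives $\mathbb Eh'\ge h-\beta$. For scalars, put $\beta=0$ and use orthonormal coordinates on $\mathcal L\ominus\mathcal L'$. The chain rule and the Gaussian upper bound on the entropy of these coordinates give
$$
\mathbb Eh'\ge h-\tfrac12\ln\det(2\pi e\Gamma)+\tfrac12\ln\det(2\pi e\Gamma^\circ).
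$$
In both cases, $\mathbb ED'+g/2\le D+\beta$. By induction, all these quantities have finite expectations. Summing over the deliveries gives
$$
\mathbb E\sum g\le2\mathsf H_T. \tag{10}
$$

**2) The linear scheme.** We maintain a subspace $\mathcal U\subseteq\mathcal L$, initially the whole space. The linear scheme has revealed exactly the projection of the real $\nu$ onto $\mathcal U^\perp$. Let $Z$ be the compression of $\Gamma^{-1}$ to $\mathcal U$. At each delivery we take three steps.

- (a) Replace $\mathcal U$ by $\mathcal U\cap\mathcal L'$, and $\Gamma$ by $\Gamma^\circ$.
- (b) Replace $\Gamma^\circ$ by $\Gamma'$.
- (c) Remove from $\mathcal U$ the eigenvectors of $Z$ with eigenvalues larger than $1+\varepsilon$.

Step (a) costs no more scalars than the general scheme sends. Step (c) costs one extra scalar per eigenvector.

The scheme is causal. Indeed, at time $k$ the future innovations are still standard Gaussian and independent of the earlier ones. Their coordinate space lies in $\mathcal U$, and $Z$ acts on it as the identity. The eigenvectors removed in (c) therefore involve only $\nu(0),\dots,\nu(k)$.

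The matrix $Y=Z^{-1}$ is the Schur complement of $\Gamma$ onto $\mathcal U$. Extending matrices by zero, we have $\Gamma\ge Y\ge\Pi_{\mathcal U}/(1+\varepsilon)$ after step (c), where $\Pi_{\mathcal U}$ is the orthogonal projection.

Let $G_k$ be the $k$th block row of $G$. The error of the linear scheme at time $k$ is
$$
\operatorname{tr}(G_k\Pi_{\mathcal U}G_k^T)\le(1+\varepsilon)\operatorname{tr}(G_k\Gamma G_k^T).
$$
The expectation of the last trace is the least error of any decoder for the general scheme. This proves the second property.

**3) The number of extra scalars.** Let $\psi(z)=\ln z-1+1/z$ for $z\ge1$, and $\psi(z)=0$ for $0<z<1$. Consider the potential $\Phi=\operatorname{tr}\psi(Z)\ge0$, which is initially zero.

Step (a) compresses $Z$ to a subspace. Since $\psi$ is nonnegative and nondecreasing, interlacing shows that $\Phi$ does not increase.

For step (b), write
$$
\Phi=-\ln\det Y+\operatorname{tr}\chi(Y),\qquad
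\chi(u)=\begin{cases}u-1,&u\le1,\\ \ln u,&u\ge1.\end{cases}
$$
The Schur complement is concave and monotone in $\Gamma$. The function $\operatorname{tr}\chi(Y)$ is concave and monotone in $Y$, since $\chi$ is concave and increasing. By (9), the second term does not increase in expectation.

Next, $\ln\det\Gamma=\ln\det Y+\ln\det\Gamma_1$, where $\Gamma_1$ is the compression of $\Gamma$ to $\mathcal L'\ominus\mathcal U$. By (9), $\ln\det\Gamma_1$ does not increase in expectation. Hence $-\ln\det Y$ increases in expectation by at most $g$, and so does $\Phi$.

Each eigenvector removed in step (c) lowers $\Phi$ by at least
$$
\psi(1+\varepsilon)=\int_1^{1+\varepsilon}\frac{z-1}{z^2}\,dz\ge\frac{\varepsilon^2}{8}.
$$
By (10), the expected number of removals is at most $16\mathsf H_T/\varepsilon^2$. ∎

## Appendix B: Proof of Theorem 4

We use the following consequence of the 2-to-2 Games Theorem [17] and the reduction of [18]. For every $\delta>0$, it is NP-hard to distinguish these two cases for a graph on $N$ vertices:

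- **Yes:** four disjoint independent sets cover at least $(1-\delta)N$ vertices.
- **No:** every independent set has fewer than $\delta N$ vertices.

Fix a rational $0<\eta<1/(24c)$. The constant $\delta\le\eta$ is chosen below, depending only on $\eta$ and $\bar r$.

**1) The system.** Let $\mu=\lceil404N^2/\eta\rceil$. For $a,b\in\{1,\dots,N\}$, let $u_{ab}$ be independent first-order autoregressive Gaussian processes. The pole of $u_{ab}$ is $\lambda_a=1-\mu^{-2a}$, and its stationary variance is
$$
p_{ab}=\begin{cases}1,&a=b,\\ 50,&a\text{ and }b\text{ are adjacent},\\ \eta/N,&\text{otherwise}.\end{cases}
$$
Sensor $b$ measures $y_b=\sum_a u_{ab}+v_b$, with $R=I$. The state coordinates are $x_{aa}=u_{aa}$, and $x_{ab}=\eta u_{ab}/(50N)$ for $a\ne b$. The latter coordinates have total variance at most $\eta N$.

The matrices have polynomial bit length and the stated form. The system is observable because $C$ is injective on each eigenspace of $A$. Since $A$ is stable, steady-state errors may be computed with stationary processes. Set $\gamma=6\eta N$.

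**2) The yes case.** Let the rows of $W$ be the indicator vectors of the nonempty sets among the four. For one such set $I$, the corresponding entry of $Wy$ is
$$
\sum_{a'}z_{a'}+\sum_{b\in I}v_b,\qquad z_{a'}=\sum_{b\in I}u_{a'b}.
$$
The processes $z_{a'}$ are independent, with poles $\lambda_{a'}$ and variances at most $50N$.

For $1\le a\le N+1$, let $M_a(k)$ be the mean of this entry over the last $t=\mu^{2a-1}$ samples. Its parts behave as follows.

- For $a'\ge a$, the mean of $z_{a'}$ differs from $z_{a'}(k)$ in mean square by at most $100Nt(1-\lambda_{a'})\le100N/\mu$.
- For $a'<a$, the mean of $z_{a'}$ has variance at most $100N/(t(1-\lambda_{a'}))\le100N/\mu$.
- The mean of the white noise has variance at most $N/\mu$.

Thus $M_a(k)$ estimates $\sum_{a'\ge a}z_{a'}(k)$ with mean-square error at most $101N^2/\mu$. Consequently, $M_a-M_{a+1}$ estimates $z_a$ with mean-square error at most $\eta$.

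If $a\in I$, then $z_a-u_{aa}$ has variance at most $\eta$, because $I$ is independent. Hence $u_{aa}$ is estimated with mean-square error at most $4\eta$.

Estimate all other coordinates by zero. The total error is at most $4\eta N+\delta N+\eta N\le\gamma$. The steady-state Kalman filter for the measurement $Wy$ does at least as well. It is stable, and its gain on $y$ has rank at most four. Therefore $V(4)\le\gamma$.

**3) The no case.** An observer whose gain has rank at most $\bar r$ uses only $Wy$, for some $W$ with at most $\bar r$ orthonormal rows. Let $W_b$ be the $b$th column of $W$, and put $u_a=(u_{ab})_b$.

To bound the error in $u_{aa}(k)$, reveal $v$ and all processes $u_{a'}$ with $a'\ne a$. The remaining observation is the process $Wu_a$. Since
$$
\operatorname{cov}(u_a(k),u_a(t))=\lambda_a^{|k-t|}\operatorname{diag}(p_{ab})_b,
$$
the residual of $u_{aa}(k)$ after regression on $Wu_a(k)$ is independent of this whole process. The error is therefore at least
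$$
\min_\alpha\Big[(1-\alpha^TW_a)^2+\sum_{b\ne a}p_{ab}(\alpha^TW_b)^2\Big].
$$
Call $a$ *good* if this minimum is less than $1/2$. The minimizer $\alpha_a$ of a good vertex satisfies $0.29<\alpha_a^TW_a<1.71$. It also satisfies $|\alpha_a^TW_b|<0.1$ for every neighbor $b$, and
$$
\|\alpha_a\|^2=\sum_b(\alpha_a^TW_b)^2\le3+\frac N{2\eta}\le\frac N\eta .
$$
By the Cauchy–Schwarz inequality, adjacent good vertices satisfy
$$
\|W_a-W_b\|>\tfrac16\sqrt{\eta/N}. \tag{11}
$$

Since $\sum_b\|W_b\|^2\le\bar r$, at least $3N/4$ columns lie in the ball of radius $2\sqrt{\bar r/N}$. Partition this ball into at most $\Lambda$ cells of diameter at most $\tfrac16\sqrt{\eta/N}$, where $\Lambda$ depends only on $\bar r$ and $\eta$. Choose $\delta=\min\{\eta,1/(4\Lambda)\}$.

Suppose that at least $N/2$ vertices are good. Then some cell contains the columns of at least $N/(4\Lambda)\ge\delta N$ good vertices. By (11), these vertices form an independent set, which is a contradiction.

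Thus more than $N/2$ coordinates have error at least $1/2$, and $V(\bar r)\ge N/4>c\gamma$. ∎
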